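# The Largest Gain from an Additive Common Part on Multiple-Access Channels with Large Input Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Shirani and Pradhan showed that linear codes can strictly improve on the Cover–El Gamal–Salehi (CES) scheme when three sources satisfy a linear relation modulo a prime $q$. We determine how large such a gain can be. Consider $K\ge3$ sources whose only dependence is a uniformly distributed $q$-additive common part, and channels with at most $M$ input letters per user. For fixed $K$ and $q$, the largest factor by which any joint source-channel code beats separation is $(\gamma_{K,q}+o(1))\ln M$ as $M\to\infty$, and linear codes attain it. The constant $\gamma_{K,q}$ has a variational formula and is of order $\min\{\sqrt K,\,q/\ln q\}$. For three users and $q=2$ the factor is $(\frac43+o(1))\log_2M$. For three users, the same factor is the largest by which the linear scheme, with a vector-valued linear layer, can improve on the CES conditions, whatever the distribution of the sources.

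## I. Introduction

Correlated sources can be sent over a multiple-access channel (MAC) by Slepian–Wolf compression [1] followed by a channel code for independent messages [2], [3]. Cover, El Gamal and Salehi [4] showed that this separation is suboptimal, because correlated sources allow correlated channel inputs. Their scheme is itself suboptimal [5], [6]. Necessary conditions were given in [7], [8].

Heidari, Shirani and Pradhan [9] found a gain that first appears with three users. If the sources sum to zero and every transmitter applies the same linear map, then the codewords sum to zero as well. They added such a linear layer to the CES scheme and gave an example of strict improvement. The journal version [10] gives another example, in which linear codes are optimal. These examples do not say how large the improvement can be.

Extremal questions of this kind have been studied for other resources. Ray et al. [11] found the largest gain from cooperation on two-user binary channels with input-dependent additive noise. Noorzad et al. [12] obtained large gains from a small amount of cooperation. Yao and Jafar [13] showed that the extremal multiplicative gain from non-signaling assistance is the number of users. We know of no corresponding result for additive common parts.

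We find the largest gain from one additive common part, including its leading constant, as the input alphabets grow with the number of users and the prime fixed. The converse holds for every code, provided that the sources depend on each other only through a uniform additive common part. It converts any code into a scheme for independent messages by restricting the encoders to random parallel affine subspaces. The same argument bounds the improvement of the linear layer over the CES conditions, with no assumption on the source distribution.

Section II states the problem. Section III gives the largest gain over separation, and Section IV the largest improvement over the CES scheme. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Notations

All alphabets are finite and information is measured in nats. We write $[K]=\{1,\dots,K\}$, $X_A=(X_i)_{i\in A}$, $X=X_{[K]}$ and $X_{>j}=(X_{j+1},\dots,X_K)$. Let $\psi(u)=u\ln(1/u)$, with $\psi(0)=0$, and $u_+=\max\{u,0\}$. For a prime $q$, put
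$$\Gamma_d=\{x\in(\mathbb F_q^d)^K:\ x_1+\dots+x_K=0\}.$$

### B. MAC with Correlated Sources

Transmitter $i$ maps $n$ letters of a memoryless source $S_i$ to $n$ inputs of a memoryless MAC $p(y|x_1,\dots,x_K)$. The source is *reliably transmissible* if some such codes let the receiver recover all $K$ sequences with arbitrarily small error probability.

**Definition 1.** The *separation bandwidth* $b_{\rm sep}$ is the infimum of the numbers $b$ such that, for some distribution $p(u)\prod_ip(x_i|u)$,
$$H(S_A|S_{A^c})\le b\,I(X_A;Y|X_{A^c}U)\qquad\text{for all }A\subseteq[K].\tag{1}$$

By [1]–[3] and Han's intersection lemma for polymatroids [14], $b_{\rm sep}$ is the number of channel uses per source letter that separation needs. A reliably transmissible source needs only one, so $b_{\rm sep}$ measures the gain of joint coding.

We also write $C(A)$ for the maximum of $I(X_A;Y|X_{A^c})$ over independent inputs.

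### C. Common Part

Following [9], up to a sign, a *$q$-additive common part* consists of nontrivial functions $T_i$ of $S_i$ that sum to zero modulo $q$. To isolate its value, we consider sources with no other dependence.

**Definition 2.** A source is *$q$-additive* if $S_i=g_i(T_i,Z_i)$ for some functions $g_i$, where $T$ is uniform on $\Gamma_k$ for some $k$, and $T,Z_1,\dots,Z_K$ are independent.

The basic case is a pair of independent fair bits together with their modulo-two sum. The definition also allows private parts and noisy observations.

**Definition 3.** $G_{K,q}(M)$ is the supremum of $b_{\rm sep}$ over all $K$-user MACs with at most $M$ input letters per user, and all $q$-additive sources that are reliably transmissible over them.

## III. The Largest Gain over Separation

For a product distribution $Q=Q_1\times\dots\times Q_K$ on $(\mathbb F_q^d)^K$, define
$$\Phi(Q)=\sum_{x\in\Gamma_d}\psi(Q(x)),\qquad \Phi_{K,q}=\sup_{d,Q}\Phi(Q),\qquad \gamma_{K,q}=\frac{K-1}{\Phi_{K,q}}.$$

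**Theorem 1.** For every fixed $K\ge3$ and prime $q$,
$$G_{K,q}(M)=(\gamma_{K,q}+o(1))\ln M\qquad\text{as }M\to\infty.$$

**Theorem 2.** Let $K\ge3$ and let $q$ be prime.

1. We have $\Phi_{K,q}\le\frac K3\ln3$. If $q\in\{2,3\}$, then $\Phi_{K,q}=\frac Kq\ln q$.
2. We have $\max\{\frac13\sqrt K,\ \frac Kq\ln q\}\le\Phi_{K,q}\le96\sqrt K+\frac{6K}q\ln q$.
3. For fixed $q$, $\gamma_{K,q}\to q/\ln q$ as $K\to\infty$.

In particular,
$$G_{3,2}(M)=\big(\tfrac43+o(1)\big)\log_2M,\qquad G_{3,3}(M)=(2+o(1))\log_3M,$$
and $\gamma_{K,q}$ is within absolute constant factors of $\min\{\sqrt K,\ q/\ln q\}$. Theorem 2 is proved in Appendices C and D.

The lower bound in Theorem 1 uses an erasure version of [10, Example 2]. Channels that open only when the inputs satisfy a constraint also appear in [13], [15].

**Example 1.** The inputs lie in $\mathbb F_q^m$, and $0<\theta<1$. If $X\in\Gamma_m$, then $Y=X$ with probability $\theta$. In all other cases $Y$ is an erasure.

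**Lemma 1.** In Example 1, every input distribution $P$ satisfies
$$I(X;Y)\le\theta\sum_{x\in\Gamma_m}\psi(P(x))+\theta^2.$$
Moreover, a source supported on $\Gamma_1$ is reliably transmissible by linear codes if $H(S_i)<\theta m\ln q$ for all $i<K$.

For the converse, consider inputs of the form
$$X_i=f_i(V_i,Z_i),\qquad V\text{ uniform on }\Gamma_n,\qquad V,Z_1,\dots,Z_K\text{ independent},\tag{2}$$
where $n$ and the functions $f_i$ are arbitrary. Given a product distribution $Q$ on $(\mathbb F_q^d)^K$, we build conditionally independent inputs from them.

**Time sharing.** Draw the following independently, and call the collection $\Theta$:

- a uniform point $B\in\Gamma_n$;
- a uniform linear map $L:\mathbb F_q^d\to\mathbb F_q^n$;
- a uniform permutation $\pi$ of $[K]$;
- a copy $Z_{i,\alpha}$ of $Z_i$ for each $i\in[K]$ and $\alpha\in\mathbb F_q^d$.

**Encoding.** Put $\tilde X_i(\alpha)=f_i(B_i+L\alpha,Z_{i,\alpha})$. User $i$ privately draws $\xi_i\sim Q_{\pi(i)}$ and sends $\tilde X_i=\tilde X_i(\xi_i)$. The channel output is $\tilde Y$.

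The inputs $\tilde X_i$ are independent given $\Theta$, so they are admissible in (1).

**Lemma 2.** Fix $K$, $q$, a distribution $Q$ with $\Phi(Q)>0$, and $\epsilon\in(0,\frac14)$. There are constants $c$ and $M_0$, depending only on these, with the following property. For $M\ge M_0$, every MAC with at most $M$ input letters per user, all inputs of the form (2), and every $A\subseteq[K]$,
$$I(X_A;Y|X_{A^c})\le\Lambda\, I(\tilde X_A;\tilde Y|\tilde X_{A^c}\Theta)+c\sqrt{\ln M}\,C(A),\qquad \Lambda=\frac{(K-1)\ln(3M)}{(1-2\epsilon)\Phi(Q)}.$$

Lemmas 1 and 2 are proved in Appendices A and B.

*Proof of Theorem 1.* For the lower bound, take Example 1 with $m=\lfloor\log_qM\rfloor\ge3$ and $\theta=1/(m-1)$. Let $S$ be uniform on $\Gamma_1$. By Lemma 1 this source is reliably transmissible, and (1) with $A=[K]$ gives
$$b_{\rm sep}\ge\frac{(K-1)\ln q}{\theta(\Phi_{K,q}+\theta)}=(\gamma_{K,q}-o(1))\ln M.$$

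For the upper bound, take any code of length $n$ for a $q$-additive source. Fano's inequality gives
$$H(S_A|S_{A^c})\le\frac1n\sum_{t=1}^nI(X_{A,t};Y_t|X_{A^c,t})+\delta\qquad\text{for all }A,$$
where $\delta$ vanishes with the error probability. At each time $t$, the inputs have the form (2) with $V_i=T_i^n$, so Lemma 2 applies.

Now time-share. Give weight $\Lambda/n$ to the inputs $\tilde X$ built from each time $t$. For each set $A$, give weight $c\sqrt{\ln M}$ to independent inputs attaining $C(A)$. After normalizing the weights, (1) holds up to the error $\delta$ with
$$b=\Lambda+2^Kc\sqrt{\ln M}.$$

The vectors $(I(X_A;Y|X_{A^c}U))_A$ allowed in (1) form the convex hull of a compact set in a finite-dimensional space. This hull is compact, so we may let $\delta\to0$. Hence
$$\limsup_{M\to\infty}\frac{G_{K,q}(M)}{\ln M}\le\frac{K-1}{(1-2\epsilon)\Phi(Q)}.$$
Let $\epsilon\to0$ and optimize over $Q$. ∎

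**Remark 1.** The ceiling $\sqrt K$ is specific to a single relation. For $q\ge K$, let the source be uniform on a Reed–Solomon code of dimension $K-2$ and distance 3. In Example 1, replace $\Gamma_m$ by the $m$-fold interleaving of this code.

For a product distribution $Q$ and a codeword $x$ with $Q(x)>0$, we have $\psi(Q(x))\le Q(x)\sum_i(1/Q_i(x_i)-1)$. The right side is the probability that the input differs from $x$ in exactly one coordinate. These events are disjoint, so $\sum_x\psi(Q(x))\le1$. The proof of the lower bound then gives a gain of at least $(K-2-o(1))\ln M$.

## IV. Improvements over the CES Scheme

In this section $K=3$, and the source distribution is arbitrary. Let $W_{ij}$ and $W_{123}$ be the Gács–Körner common parts, and let $U=(U_{123},U_{12},U_{13},U_{23})$. The CES conditions [9, Proposition 1] require, for distinct $i,j,k$ and all $\mathcal B\subseteq\{12,13,23\}$,
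$$\begin{aligned}
H(S_i|S_jS_k)&\le I(X_i;Y|S_jS_kUX_jX_k),\\
H(S_iS_j|S_kW_{\mathcal B})&\le I(X_iX_j;Y|S_kW_{\mathcal B}U_{123}U_{ik}U_{jk}U_{\mathcal B}X_k),\\
H(S|W_{123}W_{\mathcal B})&\le I(X;Y|W_{123}W_{\mathcal B}U_{123}U_{\mathcal B}),\\
H(S)&\le I(X;Y),
\end{aligned}\tag{3}$$
for some distribution $p(s)p(u_{123})\prod_{i<j}p(u_{ij}|w_{ij}u_{123})\prod_ip(x_i|s_iu_{123}u_{ij}u_{ik})$.

Let $b_{\rm CES}$ be the infimum of the numbers $b$ for which (3) can be satisfied after its right sides are multiplied by $b$. Each inequality in (3) has the form $h\le I(X_A;Y|FX_{A^c})$, where $h$ depends only on the source and $F$ is a function of $(S,U)$.

The linear scheme applies to sources with a $q$-additive common part $T$. It lets $X_i$ depend also on $V_i$, where $V$ is uniform on $\Gamma_m$ and independent of $(S,U)$. Each inequality in (3) is replaced by
$$h\le I(X_A;Y|FV_{A^c}X_{A^c}).\tag{4}$$
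Further inequalities are obtained by conditioning both sides on linear forms in $T$, and the right side also on the same forms in $V$. We call the whole list the *linear conditions of dimension $m$*. The conditions in [9, Theorem 1] and [10, Theorem 1] have $m=1$. The next theorem holds for either list.

**Theorem 3.** Fix a prime $q$.

1. Suppose that a source and a MAC with at most $M$ input letters per user satisfy the linear conditions of some dimension. Then $b_{\rm CES}\le(\gamma_{3,q}+o(1))\ln M$ as $M\to\infty$, uniformly in the source, the channel and the dimension.
2. For all $m\ge1$ and $\delta>0$, there are a MAC with $M=q^m$ input letters per user and a reliably transmissible source that satisfy the linear conditions of dimension $m$ and have $b_{\rm CES}\ge\gamma_{3,q}\ln M-\delta$.

*Proof.* 1) Write $X_i$ as a function of $(S_i,U_{123},U_{ij},U_{ik},V_i)$ and a finite private random variable $Z_i$. Build $\tilde X$ as in Section III, with $\Theta$ independent of $(S,U)$. The right side of (4) equals
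$$I(SU;Y|FV_{A^c}X_{A^c})+I(X_A;Y|SUV_{A^c}X_{A^c}).$$

Given $V_{A^c}$, the variable $V_A$ is independent of $(S,U,X_{A^c})$. The first term is therefore at most $I(SU;Y|FVX_{A^c})\le I(X_A;Y|FVX_{A^c})$.

The second term is at most $I(X_A;Y|SUX_{A^c})$. Apply Lemma 2 for each value of $(S,U)$, and then weaken the conditioning from $(S,U)$ to $F$. This gives
$$h\le I(X_A;Y|FVX_{A^c})+\Lambda I(\tilde X_A;\tilde Y|F\Theta\tilde X_{A^c})+c\sqrt{\ln M}\,C(A).$$

Time-share between $X$, $\tilde X$ and the independent inputs attaining the seven values $C(A)$, with weights $1$, $\Lambda$ and $c\sqrt{\ln M}$ each. Append $V$, $\Theta$ and the time-sharing index to $U_{123}$. The resulting distribution is admissible in (3), so $b_{\rm CES}\le1+\Lambda+7c\sqrt{\ln M}$. Optimize over $Q$ and $\epsilon$ as before.

2) Let $S_1$ and $S_2$ be independent. Each is set to $0$ with probability $1-\sigma$ and is drawn uniformly from $\mathbb F_q$ otherwise. Let $S_3=-S_1-S_2$. Use Example 1 with $\theta=(1+\epsilon)H(S_1)/(m\ln q)$, which is less than 1 for small $\sigma$. By Lemma 1 the source is reliably transmissible.

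Every pair of sources has full support, so the Gács–Körner common parts are trivial. Take $T=S$, $X=V$ and $U$ constant. Each linear condition then conditions on linear forms of some rank $r\le2$ in $(S_1,S_2)$. Its left side is at most $(2-r)H(S_1)$ and its right side is $(2-r)\theta m\ln q$. Thus all the conditions hold.

In (3), $U$ is independent of $S$. With $\mathcal B=\{12,13,23\}$, the third inequality compares $2H(S_1)$ with $I(X;Y|U)$. Since $S=0$ with probability at least $1-2\sigma$, the law of $X$ given $U$ is within total variation distance $2\sigma$ of a product distribution. Lemma 1 and uniform continuity give $I(X;Y|U)\le\theta(\Phi_{3,q}+o(1))$ as $\sigma\to0$. Hence
$$b_{\rm CES}\ge\frac{2m\ln q}{(1+\epsilon)(\Phi_{3,q}+o(1))}.$$
Take $\epsilon$ and $\sigma$ small. ∎

**Remark 2.** The case $m=1$ is the scheme of [9] without modification. With binary sources and binary inputs, it improves on the CES conditions by a factor arbitrarily close to $4/3$. With $q$-ary sources and inputs, it achieves every factor below $2\log_3q$.

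## V. Conclusion

For fixed $K$ and $q$, we found the exact asymptotics in $M$ of the largest gain from a uniform additive common part. We did the same for the largest improvement of the three-user linear conditions over the CES conditions. The constant has a closed form for $q=2$ and $q=3$. For larger primes we determined its order and its limit in $K$, but not its value at each $K$. We have not shown that the error term in Theorem 1 is uniform in $K$ or $q$.

## Appendix A. Proof of Lemma 1

For $\varphi\ge0$, let $\mathrm{Ent}(\varphi)=\mathbb E[\varphi\ln\varphi]-\mathbb E\varphi\,\ln\mathbb E\varphi$. Then $I(X;Y)=\sum_y\mathrm{Ent}(p(y|X))$. An output $x\in\Gamma_m$ contributes $\theta\psi(P(x))$. Put $\rho=P(\Gamma_m)$. Since $\mathrm{Ent}(\varphi)\le\mathrm{Var}(\varphi)/\mathbb E\varphi$, the erasure contributes at most $\theta^2\rho(1-\rho)/(1-\theta\rho)\le\theta^2$.

For the second claim, use the linear code of [9]. Every user sends $S_i^n\mathbf G$, where $\mathbf G$ is a uniform $n\times nm$ matrix over $\mathbb F_q$. The inputs always sum to zero, so the erasure pattern is independent of $\mathbf G$ and of the sources.

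Choose $\theta'<\theta$ and $\delta>0$ with $H(S_i)+\delta<\theta'm\ln q$ for all $i<K$. With high probability, at least $n\theta'$ outputs are not erased. A wrong sequence for user $i$ agrees with these outputs with probability at most $q^{-n\theta'm}$, and there are at most $e^{n(H(S_i)+\delta)}$ typical sequences. So $S_1^n,\dots,S_{K-1}^n$ are recovered with high probability, and they determine $S_K^n$. ∎

## Appendix B. Proof of Lemma 2

By symmetry, let $A=[a]$. We have $I(X_1;Y|X_{>1})\le C(A)$, because the inputs are independent once $X_{>1}$ is fixed. This settles $a=1$, so assume $a\ge2$.

Put $\tau=\sqrt{\ln M}$. Let $p_i$ be the law of $X_i$ and $\mathcal X_i$ its support. Note that $X_2,\dots,X_K$ are independent.

Fix $j$ with $2\le j\le a$. Let $P(\cdot|x_{\ge j})$ and $P(\cdot|x_{>j})$ be the conditional laws of $Y$. Let $P_0(\cdot|x_{>j})$ be the conditional output law when the inputs have law $\prod_ip_i$. Define
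$$R(\cdot|x_{>j})=\frac13\Big[P(\cdot|x_{>j})+P_0(\cdot|x_{>j})+\frac1{|\mathcal X_j|}\sum_{x_j\in\mathcal X_j}P(\cdot|x_{\ge j})\Big],$$
$$D_j(x_{\ge j})=\{y:\ P(y|x_{\ge j})>e^\tau R(y|x_{>j})\}.$$
Let $\mu_j=\Pr\{Y\in D_j(X_{\ge j})\}$ and $\mu=\sum_{j=2}^a\mu_j$. By the definition of $D_j$,
$$\mathbb E\,R\big(D_j(X_{\ge j})\,\big|\,X_{>j}\big)\le e^{-\tau}\mu_j.\tag{5}$$

**Step 1: an upper bound for the dependent inputs.** Let $\mathsf h^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Recall that $\mathsf h$ is a metric, and that $\mathsf h^2$ is jointly convex and at most the divergence.

Consider two input vectors that differ in one coordinate, which lies in $A$. The uniform distribution on them is a product distribution, so their output laws satisfy $\mathsf h^2\le4C(A)$. By the triangle inequality and convexity,
$$\mathsf h^2\big(P(\cdot|x_{\ge j}),R(\cdot|x_{>j})\big)\le4K^2C(A).$$

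We use the standard inequality (cf. [16])
$$u\ln u-u+1\le(2+(\ln u)_+)(\sqrt u-1)^2.$$
To check it, put $u=s^2$ and consider the right side minus the left side, which vanishes at $s=1$. For $s\le1$, its quotient by $s^2$ has derivative $-2(s-1)^2/s^3\le0$. For $s\ge1$, its quotient by $4s-2$ has derivative $(s-1)^2(3s-1)/(s(2s-1)^2)\ge0$.

Apply it with $u=P(y|x_{\ge j})/R(y|x_{>j})$ outside $D_j$. Inside $D_j$, use $1\le u\le3M$. We obtain
$$I(X_j;Y|X_{>j})\le\mathbb E\,D\big(P(\cdot|X_{\ge j})\,\|\,R(\cdot|X_{>j})\big)\le\mu_j\ln(3M)+4K^2(2+\tau)C(A).$$
Summing over $j$, and including the term $j=1$, gives
$$I(X_A;Y|X_{A^c})\le\mu\ln(3M)+4K^3(2+\tau)C(A).\tag{6}$$

**Step 2: detection under the independent inputs.** Condition on $(\pi,\xi)$. The construction has three properties.

- (P1) If $\xi\in\Gamma_d$, then $(B_i+L\xi_i)_i$ is uniform on $\Gamma_n$ and independent of $L$. So $\tilde X$ has the law of $X$. For $\alpha\ne\xi_j$, the vector $L(\alpha-\xi_j)$ is uniform, so $\tilde X_j(\alpha)$ has law $p_j$ and is independent of $(\tilde X,\tilde Y)$.
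- (P2) If $\xi\notin\Gamma_d$, then $L\sum_i\xi_i$ is uniform. So $(B_i+L\xi_i)_i$ is uniform on $(\mathbb F_q^n)^K$, and $\tilde X$ has law $\prod_ip_i$.
- (P3) For $j\ge2$ and every $\alpha$, the vector $(\tilde X_j(\alpha),\tilde X_{>j})$ has the law of $X_{\ge j}$. This holds because $B_2,\dots,B_K$ are independent and uniform.

For $2\le j\le a$, let $E_{j,\alpha}$ be the event $\tilde Y\in D_j(\tilde X_j(\alpha),\tilde X_{>j})$. If $\xi\in\Gamma_d$ and $\alpha=\xi_j$, it has probability $\mu_j$. We claim that in every other case its probability is at most
$$\eta=\frac{C(A)+3\mu}{\tau}.$$

If $\xi\in\Gamma_d$ and $\alpha\ne\xi_j$, then (P1), the bound $P(\cdot|x_{>j})\le3R(\cdot|x_{>j})$, and (5) show that the probability is at most $3e^{-\tau}\mu_j\le\eta$.

If $\xi\notin\Gamma_d$, let $\mathbb P$ be the law of $(\tilde X_j(\alpha),\tilde X,\tilde Y)$. Let $\mathbb P'$ be the law obtained by redrawing $\tilde Y$ from $P_0(\cdot|\tilde X_{>j})$. By (P2), $D(\mathbb P\|\mathbb P')$ is a value of $I(X_{\le j};Y|X_{>j})$ for independent inputs, so it is at most $C(A)$. By (P3), $P_0\le3R$ and (5), we have $\mathbb P'(E_{j,\alpha})\le3e^{-\tau}\mu_j$. The variational formula for divergence now gives
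$$\tau\,\mathbb P(E_{j,\alpha})\le D(\mathbb P\|\mathbb P')+\ln\big(1+e^\tau\mathbb P'(E_{j,\alpha})\big)\le C(A)+3\mu_j.$$
This proves the claim.

**Step 3: a lower bound for the independent inputs.** For each $j\in[a]$, we estimate $\xi_j$ from $(\tilde Y,\xi_{>j},\Theta)$, allowing erasures.

- For $j\ge2$, output $\hat\xi_j=\alpha$ if $\alpha$ is the only element for which $E_{j,\alpha}$ occurs. Otherwise erase.
- For $j=1$, choose $l\in\{2,\dots,a\}$ with the largest $\mu_l$, and put $\mu_1=\mu_l$. Output $\hat\xi_1=-\sum_{i>1}\xi_i$ if $E_{l,\xi_l}$ occurs. Otherwise erase.

By Step 2, given $(\pi,\xi)$, a wrong estimate is output with probability at most $q^d\eta$. If $\xi\in\Gamma_d$, the correct estimate is output with probability at least $\mu_j-q^d\eta$.

Define a distribution $r$ by $r=Q_{\pi(j)}$ after an erasure, and by $r=(1-\epsilon)\delta_{\hat\xi_j}+\epsilon Q_{\pi(j)}$ otherwise. Nonnegativity of divergence gives
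$$I(\xi_j;\tilde Y|\xi_{>j}\Theta)\ge\mathbb E\ln\frac{r(\xi_j)}{Q_{\pi(j)}(\xi_j)}.$$
The logarithm is $0$ after an erasure and $\ln\epsilon$ after a wrong estimate. After a correct estimate it is at least $(1-\epsilon)\ln(1/Q_{\pi(j)}(\xi_j))\ge0$, by concavity. Since $\pi$ is uniform,
$$\mathbb E\Big[\mathbb 1\{\xi\in\Gamma_d\}\ln\frac1{Q_{\pi(j)}(\xi_j)}\Big]=\frac{\Phi(Q)}K.$$
Therefore
$$I(\xi_j;\tilde Y|\xi_{>j}\Theta)\ge(1-\epsilon)(\mu_j-q^d\eta)\frac{\Phi(Q)}K-q^d\eta\ln\frac1\epsilon.$$

Let $J=I(\tilde X_A;\tilde Y|\tilde X_{A^c}\Theta)$, which is at least $I(\xi_A;\tilde Y|\xi_{A^c}\Theta)$. Sum the last bound over $j\in[a]$. Since $\mu_1\ge\mu/(K-1)$, we have $\sum_{j=1}^a\mu_j\ge K\mu/(K-1)$. Hence, for a constant $c_1$ depending only on $K,q,Q,\epsilon$,
$$J\ge\frac{(1-\epsilon)\Phi(Q)}{K-1}\,\mu-\frac{c_1(C(A)+\mu)}\tau.$$
When $M$ is so large that $c_1/\tau\le\epsilon\Phi(Q)/(K-1)$, this gives
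$$\mu\le\frac{K-1}{(1-2\epsilon)\Phi(Q)}\Big(J+\frac{c_1C(A)}\tau\Big).$$
Substitute into (6) and use $\ln(3M)/\tau\le3\sqrt{\ln M}$. ∎

## Appendix C. Proof of Theorem 2, Part 1

Let $\xi\sim Q$, and define
$$\lambda_i(a)=\Pr\Big\{\sum_{j\ne i}\xi_j=-a\Big\},\qquad\Phi_i=\sum_a\lambda_i(a)\psi(Q_i(a)).$$
Then $\Phi(Q)=\sum_i\Phi_i$. Uniform distributions on $\mathbb F_q$ show that $\Phi_{K,q}\ge\frac Kq\ln q$.

Take a set of $k\ge2$ users and condition on the other $\xi_j$. The sum of $\Phi_i$ over the set becomes an average of values of the $k$-user functional, with one distribution translated. Averaging over all such sets gives $\Phi_{K,q}/K\le\Phi_{k,q}/k$. It therefore suffices to prove that $\Phi_{2,q}\le\frac23\ln3$ and $\Phi_{3,2}\le\frac32\ln2$.

**Two users.** Put $u_a=\sqrt{Q_1(a)Q_2(-a)}$. Then $\Phi(Q)=2\sum_au_a\psi(u_a)$ and $\sum_au_a\le1$. After adding a coordinate, it suffices to show that $\sum_au_a\psi(u_a)\le\psi(\frac13)=0.3662\ldots$ when $\sum_au_a=1$.

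The function $u\psi(u)$ is strictly convex below $u_0=e^{-3/2}$ and strictly concave above it. So a maximizer has $k$ coordinates equal to some $v\ge u_0$, and at most one other nonzero coordinate $w<u_0$. Its value is $(1-w)\psi(v)+w\psi(w)$, where $\psi(w)<0.335$. There are three cases.

- If $k\ge3$, then $v\le\frac13$ and $\psi(v)\le\psi(\frac13)$.
- If $k\le2$ and $w\le0.1$, then $v\ge0.45$ and $\psi(v)<0.36$.
- If $w>0.1$, the value is at most $0.9/e+0.0335<0.365$.

This proves the two-user bound.

**Three users, $q=2$.** Put $\varphi(z)=\sum_a\psi(Q_1(a)Q_2(a+z))$, so that $\Phi_1+\Phi_2=\sum_zQ_3(z)\varphi(z)$. We first show that
$$0.725\,\varphi(z)+0.275\,\varphi(z')\le\ln2\qquad\text{whenever }z\ne z'.\tag{7}$$

Partition $\mathbb F_2^d$ into pairs $\{a,a+z+z'\}$. For one pair, write the two values of $Q_1$ as $\alpha\frac{1\pm x}2$, and the values $Q_2(a+z)$, $Q_2(a+z')$ as $\beta\frac{1\pm y}2$. Put $u=\sqrt{\alpha\beta}$, $\ell=2\ln(1/u)$ and $t=0.45$. Pairs with $u=0$ contribute nothing to the left side of (7). Any other pair contributes
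$$\frac{u^2}2\Big[\ell+e_+(x)+e_+(y)+t\big(xy\ell+y\,e_-(x)+x\,e_-(y)\big)\Big],$$
where $e_\pm(x)=\psi(\frac{1+x}2)\pm\psi(\frac{1-x}2)$.

We have $e_+(x)\le\ln2-x^2/2$. The function $e_-$ is odd and convex on $[0,1]$, with $e_-(0)=e_-(1)=0$ and $e_-'(0)=\ln2-1$. Hence $y\,e_-(x)+x\,e_-(y)=-\kappa xy$ for some $\kappa\in[0,1]$. The bracket is thus at most
$$\ell+2\ln2-|xy|+txy(\ell-\kappa)\le\ell+2\ln2+(t\ell-1)_+.$$
So the pair contributes at most
$$g(u)=g_0(u)+u^2\Big(0.45\ln\frac1u-\frac12\Big)_+,\qquad g_0(u)=u^2\ln\frac2u.$$
By the Cauchy–Schwarz inequality, the values $u$ of all pairs sum to at most 1.

The last term of $g$ vanishes for $u\ge\frac13$. The ratio $g(u)/u$ increases on $(0,\frac12]$: its derivative is at least $\ln6-1.45>0$ below $\frac13$, and at least $\ln4-1>0$ above. It equals $\ln2$ at $\frac12$. This proves (7) if every $u$ is at most $\frac12$.

Otherwise one pair has $u=1-w$ with $w<\frac12$, and the remaining pairs contribute at most $g(w)$ in total. Put $s=1-2w$ and $c_n=1/(n(n-1)(n-2))$. Expanding the logarithms gives
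$$\ln2-g_0(1-w)-g_0(w)=\Big(\frac34-\ln2\Big)s^2-\sum_{n=4,6,\dots}c_ns^n.$$
The left side vanishes at $s=1$, so $\sum c_n=\frac34-\ln2$. The expression is therefore at least
$$\Big(\frac34-\ln2\Big)s^2(1-s^2)\ge0.227\,w(1-w)(1-2w)^2.$$
This suffices when $w\ge\frac13$. When $w<\frac13$, tangent lines at $w=\frac14$ give
$$0.227(1-w)(1-2w)^2\ge0.14-0.4w\ge0.1125-0.32w\ge0.45\,\psi(w)-\frac w2.$$
In both cases $g(1-w)+g(w)\le\ln2$, and (7) follows.

Now suppose that $\Phi(Q)>\frac32\ln2$. Label the users so that $\Phi_1+\Phi_2>\ln2$. Let $z_0$ maximize $\varphi$, let $z_1$ maximize it among the remaining points, and put $w=1-Q_3(z_0)$. Then
$$\ln2<\Phi_1+\Phi_2\le(1-w)\varphi(z_0)+w\varphi(z_1).$$
So $\varphi(z_0)>\ln2$, and (7) forces $w<0.275$. Combine (7), with weight $w/0.275$, and the two-user bound $\varphi(z_0)\le\frac23\ln3$, with the remaining weight. This gives
$$\Phi_1+\Phi_2\le0.7325-0.14w.$$

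With $u_a^2=Q_1(a)Q_2(a+z_0)$, Jensen's inequality gives
$$\varphi(z_0)=2\sum_au_a\psi(u_a)\le2\psi\Big(\sum_au_a^2\Big)=2\psi(\lambda_3(z_0)).$$
Hence $\lambda_3(z_0)>\frac14$. We also have $\psi(Q_3(z_0))\le w\le\psi(w)$, and $\psi(Q_3(z))\le\psi(w)$ for $z\ne z_0$. Thus $\Phi_3\le\frac14w+\frac34\psi(w)$, and
$$\Phi(Q)\le0.7325+0.11w+\tfrac34\psi(w)<1.03<\tfrac32\ln2.$$
This is a contradiction. ∎

## Appendix D. Proof of Theorem 2, Parts 2 and 3

**Lower bound.** Take every $Q_i$ uniform on $\{0,1\}\subseteq\mathbb F_q$, and translate $Q_1$ by $-\lfloor K/2\rfloor$. Then
$$\Phi(Q)\ge K\ln2\cdot2^{-K}\binom K{\lfloor K/2\rfloor}\ge\frac{\ln2}2\sqrt K\ge\frac{\sqrt K}3.$$
The bound $\frac Kq\ln q$ was shown in Appendix C.

**Upper bound.** We use Halász's level-set method [17] and Kneser's theorem [18, Ch. 4]. The latter states that a nonempty subset $E$ of a finite abelian group satisfies $|kE|\ge k|E|-(k-1)|H|$, where $kE$ is the $k$-fold sumset and $H$ is its stabilizer.

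Keep the notation of Appendix C, and put $\lambda=\max_{i,a}\lambda_i(a)$. Fix a most likely point of each $Q_i$. For $\alpha\in(0,1]$, let $\mathcal L_i$ be the set of the other points $a$ with $Q_i(a)\le\alpha$. Define
$$s(\alpha)=\sum_iQ_i(\mathcal L_i),\qquad N(\alpha)=\sum_i\sum_{a\in\mathcal L_i}Q_i(a)\lambda_i(a).$$
Use $\psi(u)\le1-u$ at the most likely points, and $\psi(u)=u\int_u^1d\alpha/\alpha$ elsewhere. This gives
$$\Phi(Q)\le\lambda s(1)+\int_0^1N(\alpha)\frac{d\alpha}\alpha,\qquad N(\alpha)\le\min\{K\alpha,\ \lambda s(\alpha)\}.\tag{8}$$

Fix $\alpha$ with $s(\alpha)>0$. Put $\nu(0)=0$, and $\nu(z)=\sum_i\sum_{a\in\mathcal L_i}Q_i(a)Q_i(a-z)$ for $z\ne0$. Then $\nu(z)\le K\alpha$. Points of $\mathcal L_i$ have probability at most $\frac12$, so the total mass $\omega$ of $\nu$ is at least $s(\alpha)/2$. For a character $\chi$ of $\mathbb F_q^d$, put
$$F(\chi)=\sum_z\nu(z)(1-\operatorname{Re}\chi(z))\le\sum_i\big(1-|\hat Q_i(\chi)|^2\big).$$
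Let $\mathbb E_\chi$ denote the average over characters. Fourier inversion and $|z|\le e^{-(1-|z|^2)/2}$ give
$$Q(\Gamma_d)\le\mathbb E_\chi e^{-F/2},\qquad\lambda\le\sqrt e\;\mathbb E_\chi e^{-F/2}.\tag{9}$$

Let $E_u=\{\chi:F(\chi)\le u\}$. The mean of $F$ is $\omega$, so $E_{\omega/2}$ is a proper subset of the dual group. By Parseval's identity, its density $\beta$ is at most $4K\alpha/\omega$. Hence $\beta\le\sqrt\beta\le2\sqrt{K\alpha/\omega}$.

The function $\sqrt{2F(\chi)}=\|1-\chi\|_{L^2(\nu)}$ is subadditive. So for $0<u\le\omega/2$ and $k=\lfloor\sqrt{\omega/(2u)}\rfloor$, we have $kE_u\subseteq E_{\omega/2}$. The stabilizer of $kE_u$ is then a proper subgroup, and its density is at most $1/q$. By Kneser's theorem, the density of $E_u$ is at most
$$\frac1q+\frac\beta k\le\frac1q+2\beta\sqrt{\frac{2u}\omega}.$$
Integrating against $\frac12e^{-u/2}\,du$ gives
$$\mathbb E_\chi e^{-F/2}\le\frac1q+\frac{4\beta}{\sqrt\omega}+e^{-\omega/4}.\tag{10}$$

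Since $s(\alpha)\le\min\{K,2\omega\}$, (9) and (10) yield
$$\lambda s(\alpha)\le\frac{2K}q+27\sqrt{K\alpha}+5.$$
This also holds when $s(\alpha)=0$. Use it when $K\alpha\ge1$, and use $N(\alpha)\le K\alpha$ throughout. We obtain
$$\lambda s(1)\le\frac{2K}q+32\sqrt K,\qquad N(\alpha)\le\min\Big\{K\alpha,\frac{2K}q\Big\}+32\sqrt{K\alpha}.$$
Substituting into (8),
$$\Phi(Q)\le96\sqrt K+\frac{2K}q\Big(2+\ln\frac q2\Big)\le96\sqrt K+\frac{6K}q\ln q.$$
This proves part 2.

**The limit.** Part 1 covers $q=2$, so fix $q\ge3$. If $s(1)<\sqrt K$, then (8) gives $\Phi(Q)=O(\sqrt K\ln K)$. Otherwise, (9) and (10) with $\alpha=1$ give $Q(\Gamma_d)\le1/q+O(K^{-1/4})$. By Jensen's inequality, $\Phi_i\le\psi(Q(\Gamma_d))$. Since $\psi$ increases on $[0,1/e]$ and $1/q<1/e$, it follows that $\Phi(Q)\le K(\psi(1/q)+o(1))$, uniformly in $d$ and $Q$. Together with the lower bound, $\Phi_{K,q}/K\to(\ln q)/q$. ∎

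## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[2] R. Ahlswede, "Multi-way communication channels," *Proc. 2nd Int. Symp. Inf. Theory*, 1971.

[3] H. Liao, *Multiple Access Channels*, Ph.D. thesis, University of Hawaii, 1972.

[4] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, 1980.

[5] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, 1981.

[6] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," arXiv:1705.00410.

[7] W. Kang and S. Ulukus, "A new data processing inequality and its applications in distributed source and channel coding," *IEEE Trans. Inf. Theory*, 2011.

[8] A. Lapidoth and M. Wigger, "A necessary condition for the transmissibility of correlated sources over a MAC," *Proc. IEEE ISIT*, 2016.

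[9] M. Heidari, F. Shirani and S. S. Pradhan, "New sufficient conditions for multiple-access channel with correlated sources," arXiv:1603.05274.

[10] M. Heidari and S. S. Pradhan, "Structured mappings and conferencing common information for multiple-access channels," arXiv:1905.04760.

[11] S. Ray, M. Effros, M. Médard, R. Koetter, T. Ho, D. Karger and J. Abounadi, "On separation, randomness and linearity for network codes over finite fields," arXiv:cs/0603022.

[12] P. Noorzad, M. Effros, M. Langberg and T. Ho, "On the power of cooperation: Can a little help a lot?" arXiv:1401.6498.

[13] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860.

[14] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Information and Control*, 1980.

[15] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," *Nature Communications*, 2020.

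[16] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: exponential bounds and rates of convergence," *Bernoulli*, 1998.

[17] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Periodica Mathematica Hungarica*, 1977.

[18] M. B. Nathanson, *Additive Number Theory: Inverse Problems and the Geometry of Sumsets*, Springer, 1996.
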